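# A Short Proof of Consistency and Asymptotic Normality for Robust Wavelet Moment Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the Robust Generalized Method of Wavelet Moments estimator of Guerrier and Molinari is consistent and asymptotically normal. The proof works with the fitted residual instead of the objective function. The residual is small, which gives consistency, and a deterministic left inverse of the Jacobian almost annihilates it, which gives normality. No uniform convergence, Hessian or inverse of a random matrix is needed. For a fixed number of scales we use only the original conditions, with one misprint corrected. The same proof covers a growing number of scales when the conditions hold uniformly in that number, and two examples show that some uniformity is indispensable.

**Keywords and phrases:** Minimum Distance Estimation, Wavelet Variance, Growing Number of Moments.

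## 1. Introduction

The Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013) fits a parametric model by matching its Wavelet Variance (WV) to an estimate computed from the data. Guerrier and Molinari (2016a), hereafter GM, combine it with a robust estimator of the WV to obtain the Robust GMWM (RGMWM) for time series and random fields. Their main result, given in their Propositions 2.1 and 2.2, is that this estimator is consistent and asymptotically normal, with the number of scales $J$ allowed to grow with the sample size. They prove uniform convergence of the objective function, apply a general theorem on extremum estimators, expand the gradient twice and invert a random Hessian. Appendix A reviews the other available proofs and identifies the ideas we take from them.

The aim of this paper is to remove these steps. We split the error in the estimated WV into a fitted part and a residual, and multiply this identity by one deterministic matrix. The ingredients are classical, and the contribution is an arrangement of them that is shorter and remains valid as $J$ grows. We use no theorem on extremum estimators and no result from GM or their companion paper (Guerrier and Molinari, 2016b).

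Section 2 states the conditions and results and gives the argument for fixed $J$. Section 3 shows by example why a growing $J$ calls for uniform conditions, and Section 4 concludes. The general proofs are in Appendix B.

## 2. Robust GMWM and its Residual

Let $\nu(\theta)\in\mathbb R^J$ be the WV implied by $\theta\in\Theta\subset\mathbb R^p$, let $\theta_0$ be the true parameter, and let $\hat\nu$ be the WV estimated from $N$ observations. The dimension $p$ is fixed, whereas $J$ may depend on $N$. The estimator is any measurable minimizer

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ (\hat\nu-\nu(\theta))^T\hat\Omega\,(\hat\nu-\nu(\theta)).\tag{2.1}$$

Here $\hat\Omega$ is either a deterministic symmetric matrix $\Omega$ or an estimate of it. Only the symmetric part of $\hat\Omega$ enters (2.1), so we take $\hat\Omega$ to be symmetric. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Omega=\|\Omega^{1/2}x\|$. The proofs involve four vectors,

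$$h=\hat\theta-\theta_0,\qquad e=\hat\nu-\nu(\theta_0),\qquad \Delta=\nu(\hat\theta)-\nu(\theta_0),\qquad u=\hat\nu-\nu(\hat\theta),$$

and the identity

$$e=\Delta+u.\tag{2.2}$$

With the numbering of GM, the conditions for consistency are as follows.

- **(C1)** $\Theta$ is compact.
- **(C2)** $\nu$ is continuous.
- **(C3)** $\nu$ is injective.
- **(C4)** $\|e\|=o_p(1)$.
- **(C5)** $x^T\Omega x>0$ for all $x\ne0$.
- **(C6)** $\max_{i,j}|\hat\Omega_{ij}-\Omega_{ij}|=O_p(1/g(N))$, where $J^2/g(N)\to0$.

When $J$ grows, these conditions describe a different map and a different matrix for each $N$, and they must be prevented from degenerating. In the next condition $K$ is a constant independent of $N$, and bounds are required only for large $N$.

- **(U1)** $\|\Omega\|\le K$ and, for every $\varepsilon>0$,
$$\liminf_{N}\ \inf_{\|\theta-\theta_0\|\ge\varepsilon}\|\nu(\theta)-\nu(\theta_0)\|_\Omega>0.$$
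If $\Omega$ is estimated, also $\|\nu(\theta)-\nu(\theta_0)\|\le K\sqrt J$ on $\Theta$.

For fixed $J$, (U1) follows from (C1) to (C3) and (C5), because a continuous function on a compact set attains its extreme values. For growing $J$, it records what GM use in their Appendix B.1. There they bound the weighting matrix, bound all coordinates of $\nu(\theta)-\nu(\theta_0)$ by one constant, and treat the population objective as having a separated minimum.

**Proposition 2.1.** *Assume (C1) to (C6) and, if $J$ is not fixed, (U1). Then*

$$\|\hat\theta-\theta_0\|\xrightarrow{\mathcal P}0.$$

For normality, let $N_J$ be the least number of wavelet coefficients at any scale and let $V$ be the positive definite asymptotic covariance matrix of $\hat\nu$. Let $D(\theta)$ be the $J\times p$ Jacobian of $\nu$, and put $D=D(\theta_0)$ and $\hat D=D(\hat\theta)$.

- **(C7)** $\theta_0$ lies in the interior of $\Theta$.
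- **(C8)** $\nu$ is twice differentiable at $\theta_0$, and $H=D^T\Omega D$ is invertible.
- **(C9)** $\sqrt{N_J}\,s^TV^{-1/2}e\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every deterministic sequence of unit vectors $s\in\mathbb R^J$.

We then define

$$B=H^{-1}D^T\Omega,\qquad\text{so that}\qquad BD=I_p.$$

GM print $H$ as the second derivative of $\nu$. This is a misprint even when $J=p=1$, since doubling $\Omega$ would leave $\hat\theta$ unchanged and quadruple its stated variance $BVB^T$. The definition above is the one later used by Guerrier et al. (2020, Condition (C10)).

The Taylor expansion and matrix inversion in GM's Appendix B.2 need constants that do not depend on $N$. No condition is formulated there for this purpose, and we use the following one.

- **(U2)** $\|H^{-1}\|\le K$, and $\nu$ is differentiable on a fixed open ball $U\subset\Theta$ centred at $\theta_0$, with
$$\|\Omega^{1/2}(D(\theta)-D)\|\le K\|\theta-\theta_0\|\qquad(\theta\in U).$$
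If $\Omega$ is estimated, also $\|D(\theta)\|\le K\sqrt J$ on $U$ and $\operatorname{tr}V\le KJ$.

For fixed $J$, (U2) follows from (C7) and (C8), since $D(\cdot)$ is differentiable at $\theta_0$. In general, its last two bounds hold whenever the entries of $D(\theta)$ and $V$ stay bounded. Finally, when $J$ grows, the covariance $BVB^T$ in GM's limit law has to be understood as a limit, which we call $\Sigma$.

**Proposition 2.2.** *Assume (C1) to (C9). If $J$ is fixed, put $\Sigma=BVB^T$. Otherwise assume (U1), (U2) and $BVB^T\to\Sigma$. Then*

$$\sqrt{N_J}\,(\hat\theta-\theta_0)=\sqrt{N_J}\,Be+o_p(1)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma).$$

Both propositions are proved in Appendix B. For fixed $J$, the whole argument reduces to the next paragraph, in which statements hold with probability tending to one.

Comparing $\hat\theta$ with $\theta_0$ in (2.1) gives $u^T\hat\Omega u\le e^T\hat\Omega e$, so $\|u\|\le C\|e\|$ for a constant $C$, by (C5) and (C6). Hence $\Delta=e-u=o_p(1)$. A continuous injection on a compact set has a continuous inverse, so $h=o_p(1)$, which is consistency. The first-order condition $\hat D^T\hat\Omega u=0$ therefore holds, and multiplying (2.2) by $B$ gives

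$$Be-h=B(\Delta-Dh)+H^{-1}(D^T\Omega-\hat D^T\hat\Omega)\,u.\tag{2.3}$$

The first term on the right is $o_p(1)\|h\|$ by the definition of $D$. The second is $o_p(1)\|e\|$ because $\hat D^T\hat\Omega\xrightarrow{\mathcal P}D^T\Omega$. Since $\|h\|\le\|Be-h\|+\|Be\|$, we obtain $\|Be-h\|=o_p(1)\|e\|$, and (C9) gives normality.

For growing $J$, the uniformity conditions are automatic if (C1) to (C9) are read as conditions on the entire WV sequence. The following corollary, proved in Appendix C, makes this precise.

**Corollary 2.1.** *Let $J\to\infty$. Suppose that $\nu$ consists of the first $J$ coordinates of a map $\nu_\infty:\Theta\to\ell^2$, and that $\Omega$ and $V$ are the leading blocks of bounded self-adjoint operators $\Omega_\infty$ and $V_\infty$ on $\ell^2$. Read (C2), (C3), (C5) and (C8) as conditions on $\nu_\infty$ and $\Omega_\infty$, with Fréchet derivatives. Then (C1) to (C6) imply consistency. Conditions (C1) to (C9) imply that $BVB^T$ converges and that the conclusion of Proposition 2.2 holds.*

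## 3. Examples with a Growing Number of Scales

This section shows that neither proposition can be deduced from (C1) to (C9) if the deterministic conditions are imposed separately for each $J$. Take

$$\Theta=[1,3],\qquad \theta_0=2,\qquad \nu_j(\theta)=d_j\theta,\qquad N_J=4^J,\qquad e\sim\mathcal N(0,I_J/N_J),$$

so that $V=I_J$. If $\hat\Omega=\operatorname{diag}(w_j)$ with $w_j>0$, then $\hat\theta$ is the point of $\Theta$ nearest to $\theta_0+T$, where

$$T=\frac{\sum_{j\le J}w_jd_je_j}{\sum_{j\le J}w_jd_j^2}$$

is a centred Gaussian variable. Both examples below satisfy (C1) to (C9).

### *3.1. Failure of Consistency*

Let $d_j=2^{-j}$ and $\hat\Omega=\Omega=\operatorname{diag}(8^j)$. Then

$$\operatorname{var}T=\frac{\sum_{j\le J}16^j}{4^J\big(\sum_{j\le J}2^j\big)^2}\longrightarrow\frac4{15},$$

so $\hat\theta$ is inconsistent.

### *3.2. Failure of the Limit Law*

Let $d_j=2^j$, $\Omega=\operatorname{diag}(16^{-j})$ and $\hat\Omega=\Omega+J^{-3}I_J$, so that (C6) holds with $g(N)=J^3$. Then

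$$BVB^T=\frac{\sum_{j\le J}64^{-j}}{\big(\sum_{j\le J}4^{-j}\big)^2}\longrightarrow\frac17,
\qquad
N_J\operatorname{var}T\le\frac{\max_jw_j}{\sum_{j\le J}w_jd_j^2}\le\frac{2J^3}{4^J}\longrightarrow0.$$

Thus $\sqrt{N_J}(\hat\theta-\theta_0)$ converges to zero and not to $\mathcal N(0,1/7)$. With estimated weights and growing $J$, a geometrically increasing WV therefore requires more than (C6). That case lies outside both our conditions and the bounds used in GM's proof.

## 4. Conclusion

The asymptotic properties of the RGMWM follow from one comparison of objective values and the identity (2.3). The corrected original conditions suffice when $J$ is fixed, and also when $J$ grows and they are imposed on the entire WV sequence in $\ell^2$. For more general sequences of problems some uniformity is unavoidable. Conditions (U1) and (U2) are sufficient, although we do not claim that they are the weakest possible.

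## Appendix A: Review of Earlier Proofs

For fixed $J$, the result belongs to classical minimum distance theory, and Guerrier et al. (2020) restate it in that setting for time series. The simplest earlier proof known to us, and the closest to ours, is that of Newey and McFadden (1994, Theorems 2.1 and 3.2), which follows Hansen (1982). It obtains consistency from uniform convergence of the objective function. It then inserts a mean value expansion of the moments into the first-order condition. This produces a matrix $\hat D^T\hat\Omega\bar D$, where each row of $\bar D$ is evaluated at its own intermediate point, and this matrix is inverted on an event of high probability. We keep the first-order condition from that proof. The uniform convergence, the extremum theorem, the intermediate points and the random inverse are all dispensed with, and the errors appear as the two explicit terms of (2.3).

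Proving consistency of a minimum distance estimator by the triangle inequality goes back to Wolfowitz (1957). Birch (1964), Millar (1984) and Pakes and Pollard (1989) obtain normality by localizing the estimator and comparing it with the solution of a linearized problem. That route takes more steps but requires less smoothness. Absorbing a term $o_p(1)\|h\|$ into the left side of an inequality is a standard step in it.

A growing number of moments has been studied under other assumptions, for example by Han and Phillips (2006). GM handle growing $J$ by importing the rate $\|e\|=O_p(\sqrt{J/N_J})$ from Guerrier and Molinari (2016b), and their bounds require $J^2/N_J\to0$. We do not need that restriction. We need the rate only for normality with estimated weights, and we derive it from (C9) by testing against an independent Gaussian vector, a standard device (see Ledoux and Talagrand, 1991). This is the only use of the trace bound in (U2), which may therefore be replaced by the rate itself.

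## Appendix B: Proofs of the Asymptotic Properties

As noted in Section 2, (U1) and (U2) follow from the other conditions when $J$ is fixed, so the proofs below cover both regimes. Put $\eta=\|\hat\Omega-\Omega\|$. The norm of a $J\times J$ matrix is at most $J$ times its largest absolute entry, so (C6) gives

$$J\eta=o_p(1).$$

If $\Omega$ is not estimated, all terms containing $\eta$ vanish. The bounds in (U1) and (U2) that are reserved for estimated weights are used only in those terms.

### *B.1. Consistency*

*Proof of Proposition 2.1.* From $u^T\hat\Omega u\le e^T\hat\Omega e$ we obtain

$$\|u\|_\Omega^2\le\|e\|_\Omega^2+\eta\,(\|u\|^2+\|e\|^2)=o_p(1),\tag{B-1}$$

because $\|e\|_\Omega^2\le K\|e\|^2=o_p(1)$ and, for estimated weights, $\|u\|\le\|e\|+K\sqrt J$. Hence $\|\Delta\|_\Omega\le\|e\|_\Omega+\|u\|_\Omega=o_p(1)$. Given $\varepsilon>0$, (U1) provides $c>0$ such that, for large $N$,

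$$\mathbb P(\|h\|\ge\varepsilon)\le\mathbb P(\|\Delta\|_\Omega\ge c)\longrightarrow0.\qquad\square$$

### *B.2. Asymptotic Normality*

*Proof of Proposition 2.2.* We first record two consequences of (C9), both immediate when $J$ is fixed:

$$\sqrt{N_J}\,Be\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),
\qquad\text{and}\qquad
\|e\|=O_p\big(\sqrt{J/N_J}\big)\ \text{ if }\operatorname{tr}V\le KJ.\tag{B-2}$$

Put $Z=\sqrt{N_J}V^{-1/2}e$. For $a\in\mathbb R^p$ we have $\sqrt{N_J}\,a^TBe=(a^TBVB^Ta)^{1/2}s^TZ$ for a deterministic unit vector $s$. The first claim follows by the Cramér–Wold device.

Since (C9) holds along every sequence of unit vectors, for each $M>0$,

$$\sup_{\|s\|=1}\mathbb P(|s^TZ|>M)\longrightarrow\mathbb P(|\mathcal N(0,1)|>M).$$

Thus $S^TZ=O_p(1)$ for any random unit vector $S$ independent of $Z$. Take $G\sim\mathcal N(0,I_J)$ independent of the data, and $S=V^{1/2}G/\|V^{1/2}G\|$. As $\mathbb E\|V^{1/2}G\|^2=\operatorname{tr}V$,

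$$G^Te=N_J^{-1/2}\,\|V^{1/2}G\|\,S^TZ=O_p\big(\sqrt{J/N_J}\big).$$

Conditioning on $e$ shows that $G^Te=\xi\|e\|$ with $\xi$ standard normal. Since $1/|\xi|=O_p(1)$, the second claim follows.

We now turn to the estimator. By Proposition 2.1, $\hat\theta\in U$ with probability tending to one, and we work on this event. There $\hat D^T\hat\Omega u=0$. Multiplying (2.2) by $B$ and using $BD=I_p$ gives (2.3), which we write as

$$Be-h=B(\Delta-Dh)+H^{-1}(D-\hat D)^T\Omega u+H^{-1}\hat D^T(\Omega-\hat\Omega)u.$$

We have $\|B\Omega^{-1/2}\|^2=\|H^{-1}\|\le K$. By (U2) and the mean value inequality, $\|\Delta-Dh\|_\Omega\le K\|h\|^2$ and, for estimated weights, $\|u\|\le\|e\|+K\sqrt J\,\|h\|$. Bounding the three terms in order gives

$$\|Be-h\|\le K^{3/2}\|h\|^2+K^2\|h\|\,\|u\|_\Omega+K^2J\eta\left(\frac{\|e\|}{\sqrt J}+K\|h\|\right).$$

Each of $\|h\|$, $\|u\|_\Omega$ and $J\eta$ is $o_p(1)$, by Proposition 2.1, (B-1) and (C6) respectively. With (B-2), the right side is therefore at most $\delta_N(\|h\|+N_J^{-1/2})$ for some $\delta_N=o_p(1)$. When $\delta_N\le1/2$, the inequality $\|h\|\le\|Be-h\|+\|Be\|$ yields

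$$\sqrt{N_J}\,\|Be-h\|\le2\delta_N\big(\sqrt{N_J}\,\|Be\|+1\big)=o_p(1).$$

The result follows from (B-2) and Slutsky's lemma. $\square$

## Appendix C: Conditions on the Entire WV Sequence

*Proof of Corollary 2.1.* Let $P_J$ be the projection of $\ell^2$ onto its first $J$ coordinates. These projections have norm one and converge pointwise to the identity, hence uniformly on compact sets.

Put $x(\theta)=\nu_\infty(\theta)-\nu_\infty(\theta_0)$. By (C1) and (C2), $x(\Theta)$ is compact, so

$$\|\nu(\theta)-\nu(\theta_0)\|_\Omega^2=\langle P_Jx(\theta),\Omega_\infty P_Jx(\theta)\rangle\longrightarrow\langle x(\theta),\Omega_\infty x(\theta)\rangle$$

uniformly on $\Theta$. The limit is continuous and, by (C3) and (C5), positive for $\theta\ne\theta_0$. This gives the separation in (U1). The two upper bounds in (U1) hold because $\Omega_\infty$ and $x(\Theta)$ are bounded.

Now assume (C7) to (C9) as well, and let $D_\infty(\theta):\mathbb R^p\to\ell^2$ be the derivative of $\nu_\infty$. It is differentiable at $\theta_0$, so $\|D_\infty(\theta)-D_\infty(\theta_0)\|\le C\|\theta-\theta_0\|$ on a ball around $\theta_0$. Since $D(\theta)=P_JD_\infty(\theta)$, both derivative bounds in (U2) follow. Also $\operatorname{tr}V\le J\|V_\infty\|$.

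As $p$ is finite, $D\to D_\infty(\theta_0)$ and $\Omega D=P_J\Omega_\infty D\to\Omega_\infty D_\infty(\theta_0)$ in norm. Thus $H$ converges to a matrix that is invertible by (C8), and $\|H^{-1}\|$ is bounded for large $N$. It also follows that $B^T=\Omega DH^{-1}$ converges in norm as a map into $\ell^2$. Therefore $BVB^T=BV_\infty B^T$ converges, and Propositions 2.1 and 2.2 apply. $\square$
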